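\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, mathtools, parskip, amsthm, dsfont, bm, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\nm}[2]{\lVert #1 \rVert_{*,#2}}

\title{Non-adaptive simulation of stopping rules and bounded unbiased estimation on arbitrary sample spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an algorithm which reads independent observations from an unknown distribution until a stopping time, and then produces an output.
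We prove that if the stopping time satisfies a polynomial, stretched exponential or exponential tail bound for all input distributions, then the output can be simulated exactly from a number of observations which is independent of their values, and which satisfies the same bound up to a constant factor and an additive overhead.
The constants do not depend on the input space, the output space or the algorithm.
The overhead is of optimal order, and is absent for Bernoulli factories whose target is bounded away from $0$ and $1$.
Any debiased estimator of such a target can also be made $[0,1]$-valued, at a cost governed by the $L^2$ norms of its increments.
The proofs rest on a dimension-free hypercontractive inequality for subsampling, with twice Nelson's exponent.
\end{abstract}

\section{Introduction}

Most exact simulation methods decide how much input to use by looking at it.
A Bernoulli factory, for instance, turns $x$-coins of unknown bias into an $f(x)$-coin, and the constructions of \cite{NP05, HNP11} keep flipping until the outcomes settle the answer.
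An algorithm is \textit{non-adaptive} if its number $L$ of inputs is drawn beforehand.
The inputs can then be generated in a single parallel batch.
In population genetics, the same property allows an ancestral graph to be drawn before the types of the ancestors are known \cite{KLS24}.
Our subject is the price of non-adaptivity.

Existing answers concern coins and dice.
The factory of Keane and O'Brien \cite{KO94} is non-adaptive but comes without a tail bound, and that of Mendo \cite{Men19} applies to a class of power series.
Koskela, Karvonen, {\L}atuszy\'nski and Span\`o \cite{KKLS25} converted the adaptive factory of \cite{HNP11} for $f \in C^\rho[0,1]$, whose tail is $O(n^{-\rho/2})$, into a non-adaptive one.
Their conversion requires $\rho > 3$ and $0 < f < 1$, and gives any tail exponent below $(\rho-3)/2$.
They asked about exponential tails, and about targets which attain $0$ or $1$.
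Taylor \cite[Theorem 1.1]{Tay26} has since shown that, for a die with finitely many faces and a target in $(0,1)$, adaptive and non-adaptive factories attain the same polynomial exponents.
That proof identifies both with a rate of polynomial approximation on the simplex, and its constants depend on the number of faces.

We show that the equivalence is a property of stopping rules in general.
Let an algorithm read $N$ independent observations from a distribution $P$ on an arbitrary space, and return an output $Y$ in another.
Suppose that, for every $P$,
\begin{equation*}
\bbP_P( N > n_0 x ) \leq \bbP( T > x ), \qquad x \geq 1,
\end{equation*}
where the tail of $T$ is, for example, $x^{-\alpha}$ with $\alpha > 0$, or $e^{1-x^\beta}$ with $0 < \beta < 2$.
Our main result, Theorem \ref{main}, provides a non-adaptive algorithm with exactly the same output distribution under every $P$, and with
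\begin{equation*}
\bbP( L > C n_0^2 + C n_0 x ) \leq \bbP( T > x ), \qquad x \geq 1,
\end{equation*}
where $C$ depends only on the law of $T$.
The overhead $n_0^2$ is necessary in general.
It can be dropped if the algorithm may fail with a prescribed probability which does not depend on $P$.
Since $Y$ may be the stopped sequence $(X_1, \ldots, X_N)$ itself, every statistical procedure based on the sequential experiment is reproduced by one based on an independent sample size.

The same method applies to debiasing \cite{McL11, RG15}, in which a telescoping series is evaluated by randomisation.
The resulting estimators are usually unbounded, and constraints on their range can be impossible to meet \cite{JT15}.
We prove that a series for a functional with values in $[\varepsilon, 1-\varepsilon]$ can be turned into a $[0,1]$-valued unbiased estimator whose sample size has a tail of the order of the worst-case $L^2$ norms of the increments.
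Conversely, every such estimator arises from such a series.
In particular, $C^\rho$ functions of the mean of a bounded random vector in a Hilbert space have non-adaptive factories with tail $O(n^{-\rho/2})$ for every $\rho > 0$, with dimension-free constants.

Following \cite{KKLS25}, we average an algorithm over subsamples of a larger sample, and try to turn a bound on an expectation into a bound for every data set.
In \cite{KKLS25} this step costs a factor $\sqrt{n}$, the reciprocal of a binomial point probability, and no such bound is available on a general space.
We use instead a hypercontractive inequality in which both norms are maximised over $P$.
Its proof adapts the comparison with Gaussian variables developed for global functions in \cite{KLLM21, KLM23}.
Those results are modelled on Nelson's inequality, whose exponent is too small for our treatment of exponential tails.
We double it by exploiting the maximisation over $P$.
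Subsampling has also been used to remove a different kind of adaptivity, that of an adversary corrupting the data, approximately and at polynomial cost \cite{BV24}.

\section{Preliminaries}

Let $\cX$ and $\cY$ be standard Borel spaces, and let $\cP$ be the set of all probability measures on $\cX$.
Under $\bbP_P$, the observations $X_1, X_2, \ldots$ are independent with law $P \in \cP$.
A \textit{sampler} consists of a stopping time $N$ and a $\cY$-valued output $Y$ determined at time $N$, where both may use auxiliary randomness independent of the observations.
It is \textit{non-adaptive} if its sample size, then denoted by $L$, is a function of the auxiliary randomness alone.
We write $\preceq$ for stochastic domination.

We call a random variable $T \geq 1$ \textit{regular} if
\begin{equation}\label{regular}
\bbP( T > x ) = \exp\Big( - \int_1^x h(y) \frac{dy}{y} \Big), \quad \inf h > 0, \quad \frac{h(y)}{h(x)} \leq c \max\Big\{ \frac{x}{y}, \frac{y}{x} \Big\}^\beta
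\end{equation}
for some $c \geq 1$, some $\beta \in [0,2)$ and all $x, y \geq 1$.
The examples in the introduction have $h(x) = \alpha$ and $h(x) = \beta x^\beta$.

For measurable $\phi : \cX^n \to \bbR$ and $m \geq n$, define
\begin{equation*}
\nm{\phi}{p} \coloneqq \sup_{P \in \cP} \big( \bbE_P |\phi|^p \big)^{1/p}, \qquad
U_m \phi(x_1, \ldots, x_m) \coloneqq \frac{(m-n)!}{m!} \sum \phi( x_{i_1}, \ldots, x_{i_n} ),
\end{equation*}
where the sum runs over $n$-tuples of distinct indices.
For every $P$, the operator $U_m$ preserves means and contracts $L^p$ norms, and $U_m U_l = U_m$ for $n \leq l \leq m$.
Taking $P$ uniform on $x_1, \ldots, x_n$ shows that $\phi$ is bounded whenever $\nm{\phi}{p} < \infty$.

A \textit{kernel} $\mu$ on $\cX^n$ is a measurable family of finite, nonnegative measures $\mu(x, \cdot)$ on $\cY$.
Its mass is the function $|\mu|(x) \coloneqq \mu(x, \cY)$.
The kernel $U_m \mu$ and the measure $\bbE_P \mu$ are defined by averaging over $x$.

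Throughout, $G$ is a standard Gaussian vector in $\bbR^d$, independent of everything else.
For $g : \bbR^d \to \bbR$ we write $\| g \|_p \coloneqq ( \bbE |g(G)|^p )^{1/p}$ and $O_s g(x) \coloneqq \bbE g( s x + \sqrt{1-s^2} G )$.
We need three classical inequalities.

\begin{thm}[Gross \cite{Gro75}, Nelson \cite{Nel73}, Borell \cite{Bor82}]\label{gaussian}
If $p$ is a smooth, positive probability density with respect to the law of $G$, then
\begin{equation}\label{lsi}
\bbE[ p(G) \log p(G) ] \leq \tfrac12 \bbE[ p(G) | \nabla \log p(G) |^2 ].
\end{equation}
If $s^2 \leq 1/3$, then $\| O_s g \|_4 \leq \| g \|_2$.
If $g$ is positive and bounded, then
\begin{equation}\label{borell}
2 \log \bbE g(G) \leq \bbE \log O_{1/\sqrt2}( g^2 )(G).
\end{equation}
\end{thm}

\section{A hypercontractive inequality for subsampling}

\begin{thm}\label{hyper}
For each $\gamma \in (1,2)$ there is $R_0$, depending only on $\gamma$, with the following property.
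If $R \geq R_0$, $q = R^\gamma$ and $m \geq Rn$, then every bounded measurable $\phi : \cX^n \to \bbR$ satisfies
\begin{align}
\nm{U_m \phi}{2} &\leq 4 \nm{\phi}{1}^{1 - 1/q} \nm{\phi}{2}^{1/q}, \label{one_two} \\
\nm{U_m \phi}{q} &\leq 8 \nm{\phi}{2}. \label{two_q}
\end{align}
\end{thm}

\begin{remark}\label{sharp_exponent}
The mean of a sample and that of a $1/R$ fraction of it have correlation $R^{-1/2}$, so Nelson's inequality suggests only $q \approx R$.
The limiting exponent $2$ cannot be improved.
Let $m = Rn$ and $\cX = \{1, \ldots, m\}$, and let $\phi$ indicate that its $n$ arguments are distinct.
By Maclaurin's inequality the uniform distribution maximises $\bbE_P \phi$, so $\nm{\phi}{2} \leq e^{-n(n-1)/(4m)}$.
Under the same distribution, $U_m \phi = 1$ with probability at least $m!/m^m \geq e^{-m}$.
Letting $n \to \infty$ in \eqref{two_q} forces $q \leq 4R^2$.
\end{remark}

We prove a Gaussian version first, transfer it to Poisson samples, and then fix the sample size.
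In the Gaussian version, translations play the role of changes in $P$.
Its proof uses the pinning argument of \cite{Mon08, RT12}, according to which exchangeable variables become nearly independent once some of them are revealed.
See \cite{FIL14, ELS20} for related uses of centring and of Gaussian mixtures to improve \eqref{lsi}.

\begin{lemma}\label{shift_lemma}
Let $k \geq 2$ be even and $s^2 \leq 1/(2k)$.
If $\| g( \theta + \cdot ) \|_2 \leq \Gamma e^{|\theta|^2/(2k)}$ for all $\theta \in \bbR^d$, then $\| O_s g \|_{k^2/4} \leq \Gamma$.
\end{lemma}

\begin{proof}
The operators $O_s$ are contractions with $O_s O_{s'} = O_{ss'}$, so it suffices to treat $s^2 = 1/(2k-1)$.
By passing to $\min\{ |g|, 1/\epsilon \} + \epsilon$ and $\Gamma + \epsilon$, we may assume that $g$ lies between two positive constants.
Put $q = k^2/4$ and $f = O_s g$.
Let $Z$ have density $f^q / \| f \|_q^q$ with respect to the law of $G$, and let
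$\mathcal{E} = q \bbE \log f(Z) - q \log \| f \|_q$
be the corresponding relative entropy.
The claim is equivalent to
\begin{equation}\label{gibbs}
\bbE \log f(Z) \leq \log \Gamma + 4 \mathcal{E} / k^2.
\end{equation}

Set $p_k(x) = f( x / \sqrt{k} )^q / \| f \|_q^q$, and $p_j(x) = \bbE p_{j+1}( x + G )$ for $0 \leq j < k$.
Let $(\xi_1, \ldots, \xi_k)$ have density $p_k( \xi_1 + \ldots + \xi_k )$ with respect to $k$ independent copies of $G$, and let $S_j = \xi_1 + \ldots + \xi_j$.
Conditioning on $S_k$ shows that each $\xi_j$ has the law of $Z/\sqrt{k} + \sqrt{1 - 1/k}\, G$.
Given $\xi_1, \ldots, \xi_j$, the vector $\xi_{j+1}$ has density $p_{j+1}( S_j + \cdot ) / p_j( S_j )$.
By Gaussian integration by parts, its conditional mean is $\theta_j \coloneqq \nabla \log p_j( S_j )$.

Let $D_j$ be the expected relative entropy of this conditional law with respect to that of $G$, and let $I_j = \bbE |\theta_j|^2 / 2$.
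The expected relative entropy with respect to the standard Gaussian law centred at $\theta_j$ is then $D_j - I_j$.
Nonnegativity of relative entropy, \eqref{lsi} and the chain rule give
\begin{equation*}
I_j \leq D_j \leq I_{j+1}, \qquad D_0 + \ldots + D_{k-1} = \mathcal{E}.
\end{equation*}
Hence $\sum_{j < k/2} ( D_j - I_j ) \leq I_{k/2} \leq 2 \mathcal{E} / k$, and there is a $j < k/2$ with
\begin{equation}\label{pinning}
D_j - I_j \leq 4 \mathcal{E} / k^2, \qquad I_j \leq 2 \mathcal{E} / k.
\end{equation}

Put $v = (1 + s^2)/2 = k s^2$ and $\chi(x) = \bbE[ g( \sqrt{v} x + \sqrt{1-v}\, G )^2 ]$.
By hypothesis, $\bbE \chi( \theta + G ) = \| g( \sqrt{v} \theta + \cdot ) \|_2^2 \leq \Gamma^2 e^{|\theta|^2/k}$.
Applying \eqref{borell} to $g( sz + \sqrt{1-s^2}\, \cdot )$ yields
\begin{equation*}
2 \log f(z) \leq \bbE \log \chi\big( z/\sqrt{k} + \sqrt{1 - 1/k}\, G \big).
\end{equation*}
We integrate over the law of $Z$, and apply the entropy inequality $\int \log \chi \, d\nu \leq \log \int \chi \, d\nu' + \mathrm{KL}( \nu \,\|\, \nu' )$ to the conditional law of $\xi_{j+1}$ and the Gaussian law centred at $\theta_j$.
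The result is
\begin{equation*}
2 \bbE \log f(Z) \leq \bbE \log \chi( \xi_{j+1} ) \leq 2 \log \Gamma + 2 I_j / k + D_j - I_j,
\end{equation*}
and \eqref{gibbs} follows from \eqref{pinning}.
\end{proof}

For $\lambda \in [0,\infty)^d$, let $\Pi_\lambda$ be the law of $d$ independent Poisson variables with means $\lambda_i$.
We use multi-index notation and take products of vectors coordinatewise.
Consider entire functions $V$ on $\mathbb{C}^d$ which are real on $\bbR^d$ and satisfy $| \partial^a V(0) | \leq A^{|a|+1}$ for some $A$.
Each is a mixture of exponentials,
\begin{equation}\label{mixture}
V(z) = \int e^{w \cdot z} \mu(dw),
\end{equation}
for a compactly supported complex measure $\mu$: take the density $\sum_a \partial^a V(0) w^{-a}$ with respect to the uniform law on the torus $\{ |w_i| = 2A \text{ for all } i \}$.
The class is closed under differentiation and under real translations and dilations.
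For $t > 0$, $\eta \in \bbN_0^d$ and $x \in \bbR^d$, define
\begin{gather*}
\sC_t V(\eta) \coloneqq \prod_{i=1}^d ( 1 + t \partial_i )^{\eta_i} V(0), \qquad
\sH_t V(x) \coloneqq \bbE V\big( \lambda + \sqrt{t\lambda}\, ( x + \mathrm{i} G ) \big), \\
[V]_{\lambda,t}^2 \coloneqq \sum_a \frac{(t\lambda)^a}{a!} \big( \partial^a V(\lambda) \big)^2.
\end{gather*}
The first two are the Charlier and Hermite transforms of $V$, and the dependence of $\sH_t$ on $\lambda$ is suppressed.
If $\eta \sim \Pi_{\lambda/t}$, then
\begin{equation}\label{isometry}
\bbE[ \sC_t V(\eta) \sC_t W(\eta) ] = \bbE[ \sH_t V(G) \sH_t W(G) ] = \sum_a \frac{(t\lambda)^a}{a!} \partial^a V(\lambda) \partial^a W(\lambda).
\end{equation}
Indeed, for $V = e^{w \cdot z}$ and $W = e^{w' \cdot z}$ all three expressions equal $\exp \sum_i \lambda_i ( w_i + w_i' + t w_i w_i' )$, and \eqref{mixture} gives the general case.
In the same way, $O_s \sH_t V = \sH_{s^2 t} V$.

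The next lemma is a Poisson counterpart of the Gaussian comparisons in \cite{KLLM21, KLM23}.

\begin{lemma}\label{comparison}
If $q \geq 2$, $u > 0$ and $\eta \sim \Pi_{\lambda/u}$, then
\begin{equation*}
\bbE | \sC_u V(\eta) |^q \leq \sum_a \frac{ ( q^q u^{q-1} \lambda )^a }{a!} \| \sH_{eu} \partial^a V \|_q^q.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\eta_i(\tau)$ be Poisson processes with rates $\lambda_i/u$ and let $B_i(\sigma)$ be Brownian motions with variances $e u \lambda_i \sigma$, all independent.
For $\tau, \sigma \in [0,1]$, put
\begin{equation*}
Z_a = \int w^a \prod_i ( 1 + u w_i )^{\eta_i(\tau)} \exp\big\{ (1-\tau) \lambda_i w_i + w_i B_i(\sigma) - \tfrac12 e u \lambda_i \sigma w_i^2 \big\} \mu(dw).
\end{equation*}
These variables are real because the moments of $\mu$ are.
The functions $m_a(\tau,\sigma) \coloneqq \bbE |Z_a|^q$ grow at most exponentially in $|a|$, uniformly in $\tau$ and $\sigma$.
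The left-hand side of the claim is $m_0(1,0)$, while $m_a(0,1) = \| \sH_{eu} \partial^a V \|_q^q$.

In $\tau$, the process $Z_a$ is a compensated jump process which jumps by $u Z_{a + \bm{e}_i}$ at rate $\lambda_i / u$.
In $\sigma$, it satisfies $dZ_a = \sum_i Z_{a + \bm{e}_i} dB_i$.
For real $x$ and $y$,
\begin{equation*}
|x+y|^q - |x|^q - q |x|^{q-2} x y \leq \binom{q}{2} ( |x| + |y| )^{q-2} y^2 \leq e \binom{q}{2} |x|^{q-2} y^2 + q^q |y|^q,
\end{equation*}
where the second step distinguishes whether or not $|y| \leq |x| / (q-1)$.
It\^o's formula therefore gives
\begin{equation*}
\partial_\tau m_a \leq \sum_i \lambda_i \Big( e u \binom{q}{2} \bbE\big[ |Z_a|^{q-2} Z_{a + \bm{e}_i}^2 \big] + q^q u^{q-1} m_{a + \bm{e}_i} \Big)
= \partial_\sigma m_a + q^q u^{q-1} \sum_i \lambda_i m_{a + \bm{e}_i}.
\end{equation*}
Thus $y_a(\tau) = m_a( \tau, 1 - \tau )$ satisfies $y_a(\tau) \leq y_a(0) + q^q u^{q-1} \sum_i \lambda_i \int_0^\tau y_{a + \bm{e}_i}$.
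Iterating this inequality proves the lemma, since the remainder after $j$ steps is $O( C^j / j! )$ for some finite $C$.
\end{proof}

For bounded $\phi : \bbN_0^d \to \bbR$, write $\nm{\phi}{p} \coloneqq \sup_\lambda \| \phi \|_{L^p(\Pi_\lambda)}$, and let $\Phi$ be the entire extension of $\lambda \mapsto \int \phi \, d\Pi_\lambda$.
Then $\partial_i \Phi$ corresponds to the difference $\phi( \cdot + \bm{e}_i ) - \phi$.
Hence $\Phi$ belongs to the class above, and for $t \leq 1$,
\begin{equation}\label{thinning}
\sC_t \Phi(\eta) = \bbE \phi\big( \mathrm{Bin}(\eta_1, t), \ldots, \mathrm{Bin}(\eta_d, t) \big)
\end{equation}
with independent binomial variables.
Jensen's inequality gives $\nm{\sC_t \Phi}{p} \leq \nm{\phi}{p}$, and \eqref{isometry} gives $\nm{\sC_t \Phi}{2} = \sup_\lambda [\Phi]_{\lambda,t}$.

\begin{lemma}\label{poisson}
Let $\gamma' \in (1,2)$.
If $t$ is below a threshold depending only on $\gamma'$, and $t^{\gamma'} \leq \delta \leq 1$, then $\nm{\sC_t \Phi}{2} \leq \nm{\phi}{1}^{1-\delta} \nm{\phi}{2}^{\delta}$ for every $d$ and every bounded $\phi$.
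\end{lemma}

\begin{proof}
Fix $M \geq 1$.
Let $\mathcal{K}$ consist of the bounded functions with $\nm{\phi}{1} \leq 1$ and $\nm{\phi}{2} \leq M$, and for $t \leq 1$ let
\begin{equation*}
\Gamma(t) \coloneqq \sup_{\phi \in \mathcal{K}} \sup_\lambda \, [\Phi]_{\lambda,t} \in [1, M].
\end{equation*}
We will show that, for $t$ below an absolute constant,
\begin{equation}\label{recursion}
\log \Gamma(t) \leq 2400 \, t \log \Gamma( \sqrt{t} ).
\end{equation}
For fixed $j$ and small $t$, iteration then yields $\log \Gamma(t) \leq 2400^j t^{2 - 2^{1-j}} \log M$.
The lemma follows by homogeneity upon choosing $j$ with $2 - 2^{1-j} > \gamma'$.

We first bound derivatives.
A Poisson variable with mean one equals one with probability $1/e$, so that $\int |\phi( \cdot + \bm{e}_i )|^p d\Pi_\lambda \leq e \int |\phi|^p d\Pi_{\lambda + \bm{e}_i}$.
Consequently $\mathcal{K}$ is closed under $\phi \mapsto ( \phi( \cdot + \bm{e}_i ) - \phi ) / 4$, and
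\begin{equation}\label{derivatives}
[ \partial^a \Phi ]_{\lambda,t} \leq 4^{|a|} \Gamma(t) \quad \text{for all } \phi \in \mathcal{K} \text{ and all } \lambda, a.
\end{equation}

Next we bound translates.
Fix $\phi \in \mathcal{K}$ and $\lambda$, and put $g_a = \sH_{t/2} \partial^a \Phi$.
Given $\theta \in \bbR^d$, let $y = \sqrt{t\lambda/2}\, \theta$, and let $y^-_i = y_i \mathds{1}\{ y_i < -\lambda_i/2 \}$.
Then $|y^-_i| \leq t \theta_i^2$, and $\lambda' \coloneqq \lambda + y - y^- \geq \lambda/2$ coordinatewise.
Using \eqref{isometry}, a Taylor expansion in $y^-$, and \eqref{derivatives} at $\lambda'$,
\begin{align}
\| g_a( \theta + \cdot ) \|_2 &= [ \partial^a \Phi( \cdot + y ) ]_{\lambda, t/2} \leq [ \partial^a \Phi( \cdot + y^- ) ]_{\lambda', t} \notag \\
&\leq \sum_{a'} \frac{ | (y^-)^{a'} | }{ a'! } [ \partial^{a + a'} \Phi ]_{\lambda', t} \leq 4^{|a|} \Gamma(t) e^{4 t |\theta|^2}. \label{translates}
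\end{align}

Now set $u = \sqrt{t}$, $s^2 = 2eu$ and $q = 1/(1200 t)$.
For small $t$ there is an even integer $k \in [ 1/(12u), 1/(11u) ]$, and it satisfies $\max\{ s^2, 4t \} \leq 1/(2k)$ and $k^2/4 \geq 2q$.
The Cauchy--Schwarz inequality, Lemma \ref{shift_lemma} with \eqref{translates}, and Nelson's inequality give
\begin{equation*}
\| O_s g_a \|_q^q \leq \| O_s g_a \|_{2q}^{q-2} \| O_s g_a \|_4^2 \leq \big( 4^{|a|} \Gamma(t) \big)^{q-2} [ \partial^a \Phi ]_{\lambda, t/2}^2.
\end{equation*}
Let $V(z) = \Phi( \lambda + u ( z - \lambda ) )$, for which $\sH_{eu} \partial^a V = u^{|a|} \sH_{eu^3} \partial^a \Phi = u^{|a|} O_s g_a$.
Put $b = 4^{q-2} (qt)^q / u$, and note that $b \leq 300^{-q} / u \leq t/2$ for small $t$.
For $\eta \sim \Pi_{\lambda/u}$, Lemma \ref{comparison} and the binomial theorem show that
\begin{equation*}
\bbE | \sC_u V(\eta) |^q \leq \Gamma(t)^{q-2} \sum_a \frac{(b\lambda)^a}{a!} [ \partial^a \Phi ]_{\lambda, t/2}^2 = \Gamma(t)^{q-2} [\Phi]_{\lambda, b + t/2}^2 \leq \Gamma(t)^q.
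\end{equation*}
Finally, by \eqref{isometry} and two applications of H\"older's inequality,
\begin{equation*}
[\Phi]_{\lambda,t}^2 = \bbE[ \sC_u \Phi(\eta) \sC_u V(\eta) ] \leq \nm{\sC_u \Phi}{1}^{1 - 2/q} \nm{\sC_u \Phi}{2}^{2/q} \, \Gamma(t) \leq \Gamma(u)^{2/q} \Gamma(t).
\end{equation*}
Taking the supremum over $\phi$ and $\lambda$ and dividing by $\Gamma(t)$ proves \eqref{recursion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hyper}]
Put $t = 6/R$ and fix $\gamma' \in (\gamma, 2)$.
For large $R$ we have $t \leq 1/2$, and Lemma \ref{poisson} applies with $\delta = 1/q$.

We begin by deducing the Poisson form of \eqref{two_q}.
Let $\phi \geq 0$ be bounded on $\bbN_0^d$ and let $y > 0$.
Let $\psi = \mathds{1}\{ \sC_t \Phi > y \}$, with associated entire function $\Psi$, and let $\pi = \nm{\psi}{1} = \nm{\psi}{2}^2$.
Since $\psi = \sC_t[ \Psi( \cdot / t ) ]$, we obtain from \eqref{isometry} and Lemma \ref{poisson} that
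\begin{equation*}
y \int \psi \, d\Pi_{\lambda/t} \leq \sum_a \frac{\lambda^a}{a!} \partial^a \Phi(\lambda) \, \partial^a \Psi(\lambda/t) \leq [\Phi]_{\lambda,1} [\Psi]_{\lambda/t, t} \leq \nm{\phi}{2} \, \pi^{1 - 1/(2q)}.
\end{equation*}
The function $\psi$ does not depend on $\lambda$, so the supremum of the left-hand side is $y\pi$.
Hence $\pi \leq ( \nm{\phi}{2} / y )^{2q}$, and integrating this tail bound gives
\begin{equation}\label{poisson_q}
\nm{\sC_t \Phi}{q} \leq 2^{1/q} \nm{\phi}{2}.
\end{equation}

Now let $\phi$ be as in the theorem.
We may assume that $\phi \geq 0$.
Suppose first that $\cX = \{1, \ldots, d\}$.
For $|\eta| \geq n$, let $\tilde\phi(\eta)$ be the value of $U_{|\eta|} \phi$ on a sample with counts $\eta$, and let $\tilde\phi(\eta) = 0$ otherwise.
Conditioning on $|\eta|$ shows that $\nm{\tilde\phi}{p} \leq \nm{\phi}{p}$.
A thinned sample is a uniform subsample given its size, so \eqref{thinning} becomes
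\begin{equation*}
\sC_t \tilde\Phi(\eta) = \bbP( \mathrm{Bin}( |\eta|, t ) \geq n ) \, \tilde\phi(\eta).
\end{equation*}
Take $\eta \sim \Pi_{4nP/t}$.
By Chebyshev's inequality, $2n/t \leq |\eta| \leq 6n/t \leq m$ with probability at least $1/2$.
For each size $j$ in this range the binomial probability is at least $1/2$, and $\bbE_P ( U_j \phi )^p \geq \bbE_P ( U_m \phi )^p$.
Therefore $\nm{U_m \phi}{p} \leq 4 \nm{\sC_t \tilde\Phi}{p}$ for all $p \geq 1$.
Lemma \ref{poisson} now gives \eqref{one_two}, and \eqref{poisson_q} gives \eqref{two_q}.

For general $\cX$, draw $X_1, \ldots, X_d$ from $P$.
The function $(i_1, \ldots, i_n) \mapsto \phi( X_{i_1}, \ldots, X_{i_n} )$ on $\{1, \ldots, d\}^n$ has norms at most those of $\phi$.
Applying the finite case with the uniform distribution bounds
$d^{-m} \sum_{i_1, \ldots, i_m} U_m \phi( X_{i_1}, \ldots, X_{i_m} )^p$
by the $p$th power of the claimed right-hand side, for $p \in \{2, q\}$.
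It remains to discard the terms with repeated indices, take expectations and let $d \to \infty$.
\end{proof}

\section{A non-adaptive sampler}

The following is our main result.
The symbol $\dagger \notin \cY$ denotes failure.

\begin{thm}\label{main}
Let $T$ be regular and let $n_0 \in \bbN$.
Suppose that a sampler satisfies $N \preceq n_0 T$ under every $P \in \cP$, and let $Q_P$ be the law of its output.
\begin{enumerate}
\item[(a)] There is a non-adaptive sampler with output law $Q_P$ for every $P$, and with $L \preceq C( n_0^2 + n_0 T )$.
\item[(b)] For each $\varepsilon \in (0,1)$, there is a non-adaptive sampler with output law $(1-\varepsilon) Q_P + \varepsilon \delta_\dagger$ for every $P$, and with $L \preceq C n_0 T$.
\end{enumerate}
The constant $C$ depends only on the law of $T$ and, in (b), on $\varepsilon$.
\end{thm}

\begin{remark}
The idea is to write $Q_P = \sum_k \bbE_P \nu_k$, where the kernel $\nu_k$ has small mass on \textit{every} data set, so that its index can be drawn in advance.
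Subsampling achieves this only outside an exceptional event.
We cut off the excess mass, pass it to a larger sample, and repeat.
Multiplying the sample size by $R$ multiplies the logarithm of the tail of $T$ by up to about $R^\beta$, and the excess has to shrink faster than that.
For exponential tails this requires $q$ in \eqref{two_q} to be larger than Nelson's exponent would allow.
\end{remark}

With $c$, $\beta$ and $h$ as in \eqref{regular}, fix $\gamma \in ( \max\{ \beta, 1 \}, 2 )$.
Let $R \geq R_0$ be a power of two so large that $q = R^\gamma \geq 2 c R^\beta + 4$ and $R^{\inf h} \geq 512$.
Put $t_k = \bbP( T > R^k )$ and $\delta_k = \log( t_k / t_{k+1} )$ for $k \geq 0$.
Then $t_0 = 1$, and \eqref{regular} gives
\begin{equation}\label{increments}
\delta_k \geq \log 512, \qquad \delta_j \leq ( q/2 - 2 ) \delta_k \quad \text{whenever } |j - k| = 1.
\end{equation}

\begin{lemma}\label{flatten}
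Let $K, m \in \bbN$ and $A > 0$.
For $k \geq K$, let $\mu_k$ be a kernel on $\cX^{m R^k}$ with $\nm{\,|\mu_k|\,}{2} \leq A t_k$.
Then there are kernels $\nu_k$ on $\cX^{m R^{k+1}}$ such that $|\nu_k| \leq 16 A t_{k-1}$ everywhere, and $\sum_{k \geq K} \bbE_P \nu_k = \sum_{k \geq K} \bbE_P \mu_k$ for every $P$.
\end{lemma}

\begin{proof}
Put $\tau_k = 16 A t_{k-1}$ and $\omega_K = 0$, and define recursively
\begin{equation*}
\sigma_k = U_{m R^{k+1}} ( \mu_k + \omega_k ), \qquad \nu_k = \min\{ 1, \tau_k / |\sigma_k| \} \, \sigma_k, \qquad \omega_{k+1} = \sigma_k - \nu_k.
\end{equation*}
We claim that $\nm{\,|\omega_k|\,}{2} \leq A t_k$.
If this holds for $k$, then $\nm{\,|\sigma_k|\,}{q} \leq 16 A t_k$ by \eqref{two_q}.
Since $|\omega_{k+1}|^2 = ( |\sigma_k| - \tau_k )_+^2 \leq \tau_k^{2-q} |\sigma_k|^q$, it follows from \eqref{increments} that
\begin{equation*}
\nm{\,|\omega_{k+1}|\,}{2} \leq 16 A t_{k-1} e^{- q \delta_{k-1} / 2} \leq 16 A t_{k-1} e^{- 2 \delta_{k-1} - \delta_k} \leq A t_{k+1},
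\end{equation*}
which proves the claim.
Now let $j \to \infty$ in the identity $\sum_{k=K}^j \bbE_P \nu_k + \bbE_P \omega_{j+1} = \sum_{k=K}^j \bbE_P \mu_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
There are three parts: i) upgrading the tail bound to an $L^2$ bound, ii) decomposing $Q_P$ into bounded kernels, and iii) assembling the samplers.

For the first part, let $n_k = n_0 R^k$.
For $x \in \cX^{n_k}$, let $\pi_k(x, \cdot)$ be the probability, over the auxiliary randomness, that the sampler run on $x$ stops by time $n_k$ with an output in the given set.
Then $w_k \coloneqq 1 - |\pi_k|$ satisfies $\nm{w_k}{1} \leq t_k$.
We claim that
\begin{equation}\label{bootstrap}
a_k \coloneqq \nm{U_{n_{k+1}} w_k}{2} \leq 16 t_{k-1}, \qquad k \geq 1.
\end{equation}
This is trivial for $k = 1$.
A sampler which is running at time $n_k$ was also running at time $n_{k-1}$, so $U_{n_k} w_k \leq U_{n_k} w_{k-1}$ pointwise.
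For $k \geq 2$, we apply \eqref{one_two} to $U_{n_k} w_k$, and use induction and \eqref{increments}:
\begin{equation*}
a_k \leq 4 t_k^{1 - 1/q} a_{k-1}^{1/q} \leq 4 \cdot 16^{1/q} \, t_{k-1} \exp\Big( \frac{ \delta_{k-2} - (q-1) \delta_{k-1} }{q} \Big) \leq 16 t_{k-1}.
\end{equation*}

For the second part, take $\varepsilon = 1/2$ in case (a), and choose $K \geq 3$ with $t_{K-2} \leq \varepsilon$.
The difference $\pi_{k+2} - \pi_{k+1}$, in which the second term ignores the extra observations, is a nonnegative kernel of mass at most $w_{k+1}$.
By \eqref{bootstrap}, Lemma \ref{flatten} applies to $\mu_k = U_{n_{k+2}} ( \pi_{k+2} - \pi_{k+1} )$ with $A = 16$ and $m = n_0 R^2$.
It provides kernels $\nu_k$ on $\cX^{n_{k+3}}$ such that
\begin{equation}\label{decomposition}
Q_P = \bbE_P \pi_{K+1} + \sum_{k \geq K} \bbE_P \nu_k, \qquad |\nu_k| \leq \tau_k \coloneqq 256 t_{k-1}.
\end{equation}
By \eqref{increments}, $\sum_{k \geq j} \tau_k \leq 512 t_{j-1} \leq t_{j-2}$ for $j \geq K$.
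We may therefore let $J$ be independent of the observations, with $\bbP( J = k ) = \tau_k$ for $k \geq K$, and with $J = K - 1$ with the remaining probability $p \geq 1 - \varepsilon$.
For $i \geq 0$ and $R^i \leq x < R^{i+1}$,
\begin{equation}\label{tail}
\bbP( R^{J - K + 1} > x ) = \bbP( J \geq K + i ) \leq t_{i+1} \leq \bbP( T > x ).
\end{equation}
Thus $n_{J+3} \preceq R^{K+2} n_0 T$.

For the third part, drawing from a kernel of mass less than one will mean returning $\dagger$ with the missing probability.
To prove (b), read $L = n_{J+3}$ observations.
Draw from $(1-\varepsilon) \nu_J / \tau_J$ if $J \geq K$, and from $(1-\varepsilon) \pi_{K+1} / p$ otherwise.
All these kernels have mass at most one, and by \eqref{decomposition} the output has law $(1-\varepsilon) Q_P + \varepsilon \delta_\dagger$.

To prove (a), we set aside half of $Q_P$ for use upon failure.
Let $n = n_{K+1}$, and let $P_x$ be the empirical distribution of an arbitrary $x \in \cX^{n^2}$.
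We compare sampling with and without replacement, as in \cite{DF80}.
Since $n$ uniform draws from $n^2$ indices are distinct with probability at least $1/2$,
\begin{equation*}
U_{n^2} w_{K+1}(x) \leq 2 \bbE_{P_x} w_{K+1} \leq 2 t_{K+1} \leq 1/2.
\end{equation*}
Hence $\pi \coloneqq U_{n^2} \pi_{K+1}$ has mass in $[1/2, 1]$ everywhere.
It follows that $\bar\pi \coloneqq \pi / |\pi|$ is a probability kernel, and that $\pi - \bar\pi / 2$ is a nonnegative kernel of mass at most $1/2 \leq p$.

Read $L = 2n^2 + n_{J+3}$ observations and reserve the last $n^2$.
Using the others, draw from $\nu_J / \tau_J$ if $J \geq K$, and from $( \pi - \bar\pi/2 ) / p$ otherwise.
By \eqref{decomposition}, the law of this draw restricted to $\cY$ is $Q_P - \bbE_P \bar\pi / 2$, so it fails with probability exactly $1/2$.
Upon failure, draw from $\bar\pi$ using the reserved observations.
They are independent of the failure, so this adds $\bbE_P \bar\pi / 2$, and the output has law $Q_P$.
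\end{proof}

The exponential tails conjectured in \cite[Section 5]{KKLS25} follow from the case of coins.

\begin{cor}
If $f : [0,1] \to (0,1)$ is real analytic on a neighbourhood of $[0,1]$, then it has a non-adaptive Bernoulli factory on $[0,1]$ whose number of coins has an exponential tail.
\end{cor}

\begin{proof}
One $x$-coin and auxiliary randomness produce a $y$-coin with $y = 1/4 + x/2$.
By \cite[Theorem 2]{NP05}, a $(0,1)$-valued function which is real analytic on a closed subinterval of $(0,1)$ has a factory with uniformly exponential tails on that interval.
Apply this to $y \mapsto f( 2y - 1/2 )$ on $[1/4, 3/4]$, and then use Theorem \ref{main}(a).
\end{proof}

Theorem \ref{main}(a) places no condition on the output law.
Hence it also converts any factory for a function $f : [0,1] \to [0,1]$ with a uniform regular tail bound, whether or not $f$ attains $0$ or $1$.

\section{Debiased estimation of a probability}

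Lemma \ref{flatten} needs only $L^2$ bounds, which are the usual hypotheses for debiasing.

\begin{thm}\label{debias}
Let $T$ be regular, let $\varepsilon > 0$, and let $F : \cP \to [\varepsilon, 1-\varepsilon]$.
Suppose that there are functions $\Delta_j : \cX^{n_0 2^j} \to \bbR$ such that, for every $P$,
\begin{equation}\label{series}
F(P) = \sum_{j \geq 0} \bbE_P \Delta_j, \qquad \nm{\Delta_j}{2} \leq A \, \bbP( T > 2^j ).
\end{equation}
Then $F$ has a non-adaptive, unbiased, $[0,1]$-valued estimator with $L \preceq C n_0 T$, where $C$ depends only on $A$, $\varepsilon$ and the law of $T$.
\end{thm}

\begin{proof}
Put $B = A / ( 1 - 2^{-\inf h} )$, so that $\sum_{2^j \geq R^k} \nm{\Delta_j}{2} \leq B t_k$.
Choose $K \geq 2$ with $512^{K-2} \geq 128 B / \varepsilon$.
Let $S$ be the sum of the $\Delta_j$ with $2^j < R^K$, and for $k \geq K$ let $\Delta_k'$ be the sum of those with $R^k \leq 2^j < R^{k+1}$.
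Then $\nm{S}{2} \leq B$ and $| \bbE_P S - F(P) | \leq B t_K \leq \varepsilon / 2$.

Let $\bar{S}$ be the average of $r = \lceil t_K^{-2} \rceil$ independent copies of $S$, and let $S^\circ$ be its projection onto $[ \varepsilon/2, 1 - \varepsilon/2 ]$.
This interval contains $\bbE_P S$, so $\nm{\bar{S} - S^\circ}{2} \leq B / \sqrt{r} \leq B t_K$.
After adding $\bar{S} - S^\circ$ to $\Delta_K'$, we have
\begin{equation*}
F(P) = \bbE_P S^\circ + \sum_{k \geq K} \bbE_P \Delta_k', \qquad \nm{\Delta_k'}{2} \leq 2 B t_k,
\end{equation*}
and $\Delta_k'$ is a function of $m R^k$ observations with $m = r n_0 R$.

Regard the positive and negative parts of $\Delta_k'$ as a kernel with $\cY = \{ +, - \}$, and apply Lemma \ref{flatten}.
The differences $v_k = \nu_k( \cdot, \{+\} ) - \nu_k( \cdot, \{-\} )$ satisfy $|v_k| \leq 32 B t_{k-1}$ and $\sum_k \bbE_P v_k = \sum_k \bbE_P \Delta_k'$.
Put $p_k = 64 B t_{k-1} / \varepsilon$ for $k \geq K$.
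By \eqref{increments} and the choice of $K$, we have $\sum_{k \geq K+i} p_k \leq t_{i+1}$ for $i \geq 0$.
Let $J = k$ with probability $p_k$ and $J = K - 1$ otherwise, and consider the single-term estimator (cf.\ \cite{RG15} and \cite[Lemma 3.2]{Tay26})
\begin{equation*}
\psi \coloneqq S^\circ + \mathds{1}\{ J \geq K \} \frac{v_J}{p_J}.
\end{equation*}
It is unbiased, and it lies in $[0,1]$ because $|v_k| / p_k \leq \varepsilon/2$.
It can be computed from $L = m R^{J+1}$ observations, and $L \preceq m R^K T$ as in \eqref{tail}.
\end{proof}

\begin{cor}
Let $T$ be regular and $F : \cP \to [\varepsilon, 1-\varepsilon]$.
The following are equivalent, up to multiplying $n_0$ by a constant which depends only on $\varepsilon$ and the law of $T$:
\begin{enumerate}
\item[(i)] some sampler returns an $F(P)$-coin, with $N \preceq n_0 T$, for every $P$;
\item[(ii)] $F$ has a representation \eqref{series} with $A = 2$;
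\item[(iii)] $F$ has a non-adaptive, unbiased, $[0,1]$-valued estimator with $L \preceq n_0 T$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{debias} shows that (ii) implies (iii), and flipping a $\psi$-coin shows that (iii) implies (i).
Given (i), Theorem \ref{main}(b) with failure probability $1/2$ yields a non-adaptive $F(P)/2$-coin $Y'$ with $L \preceq n_0' T$, where $n_0' = \lceil C \rceil n_0$.
Let $\Delta_j$ be the conditional mean, given the observations, of $2 Y' \mathds{1}\{ 2^j n_0' < L \leq 2^{j+1} n_0' \}$, omitting the lower limit when $j = 0$.
Then $0 \leq \Delta_j \leq 2 \bbP( T > 2^j )$, which gives (ii) with $2 n_0'$ in place of $n_0$.
\end{proof}

\begin{cor}\label{holder}
Let $\cX$ be a closed convex subset of the unit ball of a separable Hilbert space, let $\rho > 0$, and put $r = \lceil \rho \rceil - 1$.
Suppose that $f : \cX \to [\varepsilon, 1-\varepsilon]$ extends to an $r$ times differentiable function on a convex neighbourhood of $\cX$, that its derivatives up to order $r$ have operator norms at most $A$, and that the $r$th is $(\rho - r)$-H\"older with constant $A$.
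Then $f( \bbE_P X_1 )$ has a non-adaptive, unbiased, $[0,1]$-valued estimator with $\bbP( L > n ) \leq C n^{-\rho/2}$, where $C$ depends only on $A$, $\rho$ and $\varepsilon$.
\end{cor}

\begin{proof}
We estimate Taylor polynomials by sample splitting, as in \cite{KL23}.
Write $x = \bbE_P X_1$.
Let $a_j$ be the mean of the first $2^j$ observations, and let $b_1, \ldots, b_r$ be the means of the next $r$ blocks of the same length.
Let $f_j$ be the Taylor polynomial of $f$ of degree $r$ at $a_j$, with $f_{-1} = 0$, and put
\begin{equation*}
\Delta_j = \sum_{i=0}^r \frac{1}{i!} D^i ( f_j - f_{j-1} )( a_j ) [ b_1 - a_j, \ldots, b_i - a_j ].
\end{equation*}
Given the first block, $\Delta_j$ has mean $f_j(x) - f_{j-1}(x)$.
Since $| f_j(x) - f(x) | \leq A | a_j - x |^\rho$, the expectations of the $\Delta_j$ sum to $f(x)$.

The term $\Delta_0$ is bounded in terms of $A$.
For $j \geq 1$, Taylor's theorem gives $\| D^i ( f_j - f_{j-1} )( a_j ) \| \leq A | a_j - a_{j-1} |^{\rho - i}$.
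Hence $|\Delta_j| \leq e A (2Z)^\rho$, where $Z$ is the largest distance from $x$ to any of $a_{j-1}, a_j, b_1, \ldots, b_r$.
Each distance has mean at most $2^{-(j-1)/2}$, and has sub-Gaussian fluctuations on that scale by the bounded differences inequality.
Thus $\nm{\Delta_j}{2} \leq C' 2^{-j\rho/2}$ with $C'$ depending only on $A$ and $\rho$, and Theorem \ref{debias} applies with $n_0 = r + 1$.
\end{proof}

In particular, the expected cost is finite for $\rho > 2$ in any dimension.
For coins, the exponent $\rho/2$ also follows from \cite[Theorem 1.1]{Tay26}, which shows that a better one would contradict the sharpness of Jackson's theorem.

\section{Implementability and limitations}

Our results count observations only.
The kernels in Lemma \ref{flatten} are given by an explicit recursion, but they involve averages over all subsamples and over the auxiliary randomness of the original sampler.
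We make no claim that they can be evaluated efficiently, and the constants are large.

The overhead in Theorem \ref{main}(a) is needed even for binary outputs.
Let $\cX = \{1, \ldots, d\} \times [0,1]$.
Stop as soon as two observations share their first coordinate, and return $1$ if their second coordinates agree and $0$ otherwise.
As in Remark \ref{sharp_exponent}, $\bbP_P( N > n ) \leq e^{-n(n-1)/(2d)}$ for all $P$, so the hypothesis holds with $n_0 = 4 \lceil \sqrt{d} \rceil$ and $\bbP( T > x ) = e^{1-x}$.
Suppose that an exact non-adaptive sampler has $\bbP( L = l ) > 0$ for some $l \leq d$.
For $s \in [0,1]^d$, let $\psi(s)$ be its probability of returning $1$ given $L = l$ and the data $(1, s_1), \ldots, (l, s_l)$.
If $P$ is uniform on the $d$ points $(i, s_i)$, then these data have positive probability and the output must be $1$, so $\psi \equiv 1$.
If $P$ is uniform on $\cX$, then the output must be $0$, so $\psi = 0$ almost everywhere.
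This contradiction shows that $L > d \geq n_0^2 / 64$ almost surely.

Nor can $\cP$ be replaced by an arbitrary model.
Let $\cX = \bbN \times [0,1]$, and allow only those $P$ under which the first coordinate equals $n$ with probability $2^{-n}$.
Let $N$ be the first coordinate of $X_1$, and let $Y = (X_1, \ldots, X_N)$.
Then $N$ is geometric throughout the model.
Every finite data set is charged by two purely atomic members of the model which have no other atoms in common, so an exact sampler can only return points that it has observed.
When the second coordinate is uniform, an output of length $n$ therefore requires $L \geq n$, as well as an observation with first coordinate $n$.
For a non-adaptive sampler this gives $2^{-n} \leq 2^{-n} \bbE[ L \mathds{1}\{ L \geq n \} ]$ for all $n$, and hence $\bbE L = \infty$.

Finally, a uniform bound on $\bbE_P N^\alpha$ for some $\alpha > 1$ gives $\bbE L < \infty$ by Markov's inequality and Theorem \ref{main}, but the argument does not reach $\alpha = 1$.
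At such a borderline adaptivity can matter, as shown in \cite{Ngu26} for unbiased estimation from a coin with bounded variance and bounded expected cost.

\section{Open problems}

The most useful next step would be a conversion which preserves running time as well as sample size.
The recursion in Lemma \ref{flatten} divides by the mass of an averaged kernel, and we do not know whether this can be done efficiently with only black-box access to the sampler.

Many factories are designed under a promise on the input distribution.
The second example above shows that some promises make adaptivity indispensable.
The proof of Lemma \ref{poisson} changes the underlying distribution by adding atoms and by tilting it, which suggests that stability under these two operations is the relevant property.
It would be of interest to characterise the models on which Theorem \ref{main} holds.

Lastly, we expect that Theorem \ref{hyper} holds with $q$ equal to a small multiple of $R^2$, as its Gaussian counterpart in Lemma \ref{shift_lemma} does.
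Our proof loses a constant factor at each use of \eqref{recursion}, and so does not reach this endpoint.

\end{document}
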